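\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{discussion}{Discussion}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\opt}{\Delta^{opt}}
\newcommand{\chg}{\Delta^{chg}}
\newcommand{\step}[2]{\medskip\noindent\textbf{Step #1. (#2):}}

\title{Distribution-dependent Bounds for Piecewise i.i.d Bandits:\\ A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study bandits with bounded rewards whose means jump at unknown changepoints. The main theorem of \citet{mm} bounds the regret of UCBL-CPD, a restarted UCB policy without forced exploration, by a gap-dependent multiple of $\log T$ when all arms change together. That theorem is false as stated: we give a two-arm instance with one large change on which the regret is linear. We then give a short proof of a corrected theorem. If two confidence radii of the algorithm are multiplied by $9/5$, and the changes are detectable and satisfy an explicit separation condition, the stated inequality holds with its original constants, up to an additive term independent of $T$. The proof uses one concentration bound and one deterministic comparison of indices. The same argument gives logarithmic regret for the unmodified algorithm, run with $\delta=T^{-2}$, when no new mean is close to the previous optimal mean.
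\end{abstract}

\section{Introduction}

In a piecewise i.i.d bandit, a learner pulls one of $K$ arms in each of $T$ rounds, and the reward distributions change at $G$ unknown times. A common approach is to run a UCB policy, test its observations for a change, and restart when the test fires. A change may affect only arms that UCB has abandoned, so such methods usually reserve rounds for forced exploration. \citet{mm} proposed to drop those rounds when all arms change together. Their Theorem~1, reproduced as \eqref{eq:claim} below, states a logarithmic regret bound for the resulting algorithm, UCBL-CPD.

To detect a change, the test needs many observations \emph{of the same arm} on both sides of it. Some arm is pulled often before the change and some arm is pulled often after it, but these may be different arms. Steps 5 and 6 of the original proof count only the pulls made after the change. This paper resolves that difficulty, with three contributions.

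\medskip\noindent\textbf{1. Counterexamples:} The theorem cannot be proved as stated. UCBL-CPD has linear regret on an instance that meets all its hypotheses, and the same is true of the companion algorithm ImpCPD (Theorem~\ref{thm:counter}). Moreover, no policy can pay as little for undetectable changes as the theorem asserts (Theorem~\ref{thm:lower}).

\medskip\noindent\textbf{2. Algorithmic:} We multiply the exploration bonus and one of the two radii in the test by a constant $c>1$. Between two restarts, an arm that is pulled often late must then have been pulled often early (Lemma~\ref{lem:index}). This holds for every reward sequence, and it removes the difficulty above. The original algorithm is the boundary case $c=1$.

\medskip\noindent\textbf{3. Regret bounds:} For $c=9/5$ and $\delta=1/T$ we recover the stated inequality with its constants $6$, $16$ and $30$ (Corollary~\ref{cor:main}). It follows from a bound that is sharper by a factor of order $K$ in the cost of detection, and that needs only the previously optimal arms to change (Theorem~\ref{thm:main}). Theorem~\ref{thm:orig} treats $c=1$.

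\medskip
The corrected statement differs from the original in the following ways, besides the value of $c$. It uses an explicit separation condition in place of one that refers to an ideal detector. It allows undetectable gaps only on clearly suboptimal arms. It has an additive term $6K(G+1)$. Finally, $\delta=1/T$ is a fixed input, so we make no anytime claim.

\begin{table}[ht]
\centering
\caption{Results for UCBL-CPD$(c)$, with constant gaps and separated changepoints}
\medskip
\begin{tabular}{lllll}
\toprule
$c$ & $\delta$ & Condition at each changepoint & Regret & Result\\
\midrule
$9/5$ & $1/T$ & the previously optimal arms move & $O(KG\log T)$ & Theorem~\ref{thm:main}\\
$1$ & $1/T^2$ & new means avoid the old optimal mean & $O(KG\log T)$ & Theorem~\ref{thm:orig}\\
$1$ & $1/T$ or $1/t$ & all arms move & can be $\Omega(T)$ & Theorem~\ref{thm:counter}\\
\bottomrule
\end{tabular}
\end{table}

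Section~\ref{sec:setup} fixes the model and Section~\ref{sec:alg} the algorithm. The results are in Section~\ref{sec:results}, earlier work is credited in Section~\ref{sec:related}, and Section~\ref{sec:concl} lists open questions. Appendices~\ref{app:laplace}--\ref{app:main} contain the complete proof of the corrected theorem. The later appendices prove the other results.

\section{Problem Setup}\label{sec:setup}

\subsection{Preliminaries}
Let $K,T\ge2$ and $1=t_0<t_1<\dots<t_G<t_{G+1}=T+1$. The $g$-th piece is the set of rounds $\rho_g=[t_g,t_{g+1})$. The rewards $X_{i,t}\in[0,1]$ are independent, and $X_{i,t}$ has mean $\mu_{i,g}$ for $t\in\rho_g$. In round $t$ the learner pulls an arm $I_t$ and sees $X_{I_t,t}$. We write $N_i[s,t)$ for the number of pulls of arm $i$ in rounds $s,\dots,t-1$, and $\hat\mu_i[s,t)$ for their average reward (zero if there are none).

\begin{definition}
Let $\mu_g^*=\max_i\mu_{i,g}$. The optimality gap is $\opt_{i,g}=\mu_g^*-\mu_{i,g}$. For $g\ge1$, the changepoint gap is $\chg_{i,g}=|\mu_{i,g}-\mu_{i,g-1}|$.
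\end{definition}

\subsection{Regret Definition}
The regret is $R_T=\sum_{g=0}^G\sum_{i=1}^K\opt_{i,g}\,N_i[t_g,t_{g+1})$. It never exceeds $T$.

\subsection{Problem Complexity}
\begin{definition}\label{def:D}
For $g\ge1$, the effective gap of arm $i$ is $D_{i,g}=\max\{\chg_{i,g},\ \opt_{i,g-1}/3\}$. We put $D_g=\min_iD_{i,g}$ and $D_0=1$.
\end{definition}

Thus $D_g\ge\min_i\chg_{i,g}$, and $D_g>0$ as soon as every arm that is optimal on $\rho_{g-1}$ moves at $t_g$.

\begin{assumption}[Separated changepoints]\label{ass:sep}
For $g=1,\dots,G$ we have $D_g>0$ and
\[
t_g-t_{g-1}\ \ge\ \frac{3000\,K\log T}{\min\{D_{g-1},D_g\}^2}.
\]
\end{assumption}

Up to the constant, which we have not optimized, this is the time needed to estimate $K$ means to within the size of the two adjacent changes. The algorithm does not know the gaps.

\subsection{The bound stated by Mukherjee and Maillard}
\citet{mm} let $d_g$ be the delay at $t_g$ of a best detection policy started at $t_{g-1}$. They use a threshold $\Delta(t_g,\delta)$ that is required to satisfy
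\[
\Delta(t_g,\delta)^2\ge\frac{\log(2x_g^2/\delta)}{2x_g},\qquad x_g=t_g-t_{g-1}+d_g.
\]
We call such thresholds admissible. Let $\mathcal A_g^{chg}=\{i:\chg_{i,g}\ge\Delta(t_g,\delta)\}$ and $H_{2,g}=\max_i\opt_{i,g}/\Delta(t_g,\delta)$. A changepoint gap in $[\sqrt{e/T},\Delta(t_g,\delta))$ is called undetectable. Their hypotheses are:
\begin{itemize}
\item[(M1)] Every mean changes at every changepoint.
\item[(M2)] $d_g\le\eta\,(t_{g+1}-t_g)$, where $6/(2\log T+1)\le\eta<1$.
\item[(M3)] Every changepoint gap reaches the threshold or is undetectable, and no two consecutive changepoints both have an undetectable gap.
\end{itemize}
Under these hypotheses, their Theorem~1 asserts that UCBL-CPD with $\delta=1/T$ satisfies
\begin{equation}\label{eq:claim}
\begin{split}
\E[R_T]\le{}&\sum_{g=0}^G\sum_{i:\opt_{i,g}>0}\frac{6\log T}{\opt_{i,g}}
+\sum_{g=1}^G\sum_{i\in\mathcal A_g^{chg}}\left(\frac{16H_{2,g}\log T}{\chg_{i,g}}+\frac{30KH_{2,g}\log T}{\Delta(t_g,\delta)}\right)\\
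&+\max_{i:\ \sqrt{e/T}\le\Delta_i<\Delta(t_g,\delta)}\Delta_i\,T.
\end{split}
\end{equation}
We have numbered the pieces so that $\rho_g$ follows $t_g$, and included all $G+1$ pieces in the first sum. The last term is the charge for undetectable changes. Nothing below depends on which kind of gap $\Delta_i$ denotes.

\section{Algorithms}\label{sec:alg}

For $\delta\in(0,1]$, the confidence radius is
\[
S(n)=\frac1n\sqrt{\frac{n+1}{2}\log\frac{\sqrt{n+1}}{\delta}}\quad(n\ge1),\qquad S(0)=\infty,
\]
and we write $S_i[s,t)=S(N_i[s,t))$. Clearly $nS(n)$ increases for $n\ge1$. The function $h(n)=\log(\sqrt{n+1}/\delta)$ is concave with $h(0)\ge0$, so $S(n)^2=\frac12(1+\frac1n)\frac{h(n)}n$ strictly decreases. Since $(n+1)/n^2<1/(n-1)$ for $n\ge2$, we also have, for $n<T$ and $x>0$,
\begin{equation}\label{eq:count}
S(n)\ge x\quad\Longrightarrow\quad n<1+L/x^2,\qquad\text{where } L=\tfrac12\log(\sqrt T/\delta).
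\end{equation}

\begin{algorithm}[ht]
\caption{UCBL-CPD$(c)$}
\begin{algorithmic}[1]
\State \textbf{Input:} $\delta\in(0,1]$ and $c\ge1$. Set $\tau:=1$.
\For{$t=1,\dots,T$}
\State Pull an arm $I_t$ that maximizes $U_i(t):=\hat\mu_i[\tau,t)+c\,S_i[\tau,t)$.
\If{$|\hat\mu_i[\tau,s)-\hat\mu_i[s,t+1)|>S_i[\tau,s)+c\,S_i[s,t+1)$ for some $i$ and $s\in(\tau,t]$}
\State \textbf{Restart:} $\tau:=t+1$.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

Because $S(0)=\infty$, each arm is pulled once after every restart. For $c=1$ this is the algorithm of \citet{mm}.

An \emph{epoch} is a maximal run of rounds played with the same $\tau$. For a round $t$ in the epoch that starts at $\tau$, we abbreviate $N_i(t)=N_i[\tau,t)$, and likewise $\hat\mu_i(t)$ and $S_i(t)$. Let $U(t)=\max_iU_i(t)$. If $s\le t$ lie in one epoch, then
\begin{equation}\label{eq:silent}
|\hat\mu_i(s)-\hat\mu_i[s,t)|\le S_i(s)+c\,S_i[s,t)\qquad\text{for every arm } i.
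\end{equation}
Indeed, either a radius is infinite, or a violation would have caused a restart after round $t-1$.

\section{Main Results}\label{sec:results}

The upper bounds use two lemmas. The first is standard and is the only probabilistic ingredient.

\begin{lemma}[Concentration by the Laplace method]\label{lem:laplace}
Let $a\ge1$, and let $\sigma$ be a random round such that $\{\sigma=s\}$ is determined by the rounds before $s$. With probability at least $1-K\delta^{a^2}$,
\[
|\hat\mu_i[\sigma,t)-\mu_{i,g}|\le a\,S_i[\sigma,t)\qquad\text{for all } i,g,t \text{ with } [\sigma,t)\subseteq\rho_g.
\]
\end{lemma}
\begin{proof}[Proof (Outline)]
Apply Ville's inequality to a Gaussian mixture of Hoeffding supermartingales. See Appendix~\ref{app:laplace}.
\end{proof}

\begin{lemma}[Comparison of indices]\label{lem:index}
Let $s\le t$ lie in one epoch, with $I_s=j$, $I_t=i$ and $N_j(s)\ge1$. Then, whatever the rewards,
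\[
-(c+1)S_j(s)\ \le\ U(t)-U(s)\ \le\ 2c\,S_i(t)-(c-1)S_i(s).
\]
\end{lemma}
\begin{proof}[Proof (Outline)]
While the test is silent, no empirical mean can drift far. The change in $U$ is at least the change in $U_j$ and at most the change in $U_i$. See Appendix~\ref{app:index}.
\end{proof}

\begin{discussion}
Comparing the two ends gives
\begin{equation}\label{eq:key}
(c-1)S_i(s)\le(c+1)S_j(s)+2c\,S_i(t).
\end{equation}
Take $s$ before a changepoint and $t$ after it, with $j$ well sampled at $s$ and $i$ well sampled at $t$. If $c>1$, then \eqref{eq:key} shows that $i$ was already well sampled at $s$. Arm $i$ therefore has the data that the test needs on both sides of the change. For $c=1$ the inequality is empty.
\end{discussion}

\begin{theorem}[Gap-dependent bound for $c=9/5$]\label{thm:main}
Under Assumption~\ref{ass:sep}, UCBL-CPD$(9/5)$ with $\delta=1/T$ satisfies
\begin{equation}\label{eq:main}
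\E[R_T]\le\sum_{g=0}^G\sum_{i:\opt_{i,g}>0}\frac{6\log T}{\opt_{i,g}}
+\sum_{g=1}^G\sum_{i=1}^K\frac{135\,\opt_{i,g}\log T}{D_{i,g}^2}+6K(G+1).
\end{equation}
\end{theorem}
\begin{proof}[Proof (Outline)]
We fix one good event, on which the argument is deterministic. From a restart to the next changepoint, the usual UCB count gives the first sum. From a changepoint to the next restart, \eqref{eq:key} limits the pulls of each arm and gives the second sum. See Appendix~\ref{app:main}.
\end{proof}

\begin{corollary}[The stated inequality]\label{cor:main}
In the setting of Theorem~\ref{thm:main}, suppose that $\chg_{i,g}\ge\Delta(t_g,\delta)$ for all $i$ and $g$. Then \eqref{eq:claim} holds with its last term replaced by $6K(G+1)$. If we only assume $D_g\ge\Delta(t_g,\delta)$ for all $g$, the same holds with $135$ in place of $30$.
\end{corollary}
\begin{proof}
In the first case $\opt_{i,g}/D_{i,g}^2\le H_{2,g}/\chg_{i,g}\le H_{2,g}/\Delta(t_g,\delta)$, and the left side vanishes for at least one arm. Split $135=16+119$, and use $119(K-1)\le30K^2$ and $|\mathcal A_g^{chg}|=K$. In the second case $\opt_{i,g}/D_{i,g}^2\le H_{2,g}/\Delta(t_g,\delta)$ still holds. Also $\mathcal A_g^{chg}$ is not empty, because it contains the optimal arms of $\rho_{g-1}$.
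\end{proof}

The last display of the original proof also has an additive term, of size at least $25KG$.

\begin{theorem}[Gap-dependent bound for $c=1$]\label{thm:orig}
Replace the effective gap in Definition~\ref{def:D} by $D_{i,g}=|\mu_{i,g}-\mu^*_{g-1}|$, and suppose that Assumption~\ref{ass:sep} holds for these gaps. Then the unmodified UCBL-CPD with $\delta=T^{-2}$ satisfies \eqref{eq:main}.
\end{theorem}
\begin{proof}[Proof (Outline)]
By Lemma~\ref{lem:index}, until the restart a well-sampled arm can be pulled only when its index is close to $\mu^*_{g-1}$. After many pulls its index is also close to its new mean. See Appendix~\ref{app:orig}.
\end{proof}

\begin{theorem}[Linear regret of the original algorithms]\label{thm:counter}
For each algorithm below and all large $T$, there is a two-arm instance with deterministic rewards on which $R_T=\Omega(T)$. It has one changepoint $t_1=\Theta(T/\log T)$, and both changepoint gaps and both positive optimality gaps are at least $1/4$.
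\begin{itemize}
\item[(i)] UCBL-CPD$(1)$, either with $\delta=1/T$ throughout or with $\delta=1/t$ in round $t$.
\item[(ii)] ImpCPD \citep[Algorithm 3]{mm}, with any fixed $\gamma\in(0,1]$.
\end{itemize}
\end{theorem}
\begin{proof}[Proof (Outline)]
For (i), the change occurs just as the worse arm is about to be pulled, and the new mean of that arm equals its current index. It is then pulled forever, and its new rewards never contradict its old confidence interval. For (ii), the change occurs after the last scheduled test. See Appendix~\ref{app:counter}.
\end{proof}

\begin{discussion}
These instances satisfy (M1), and they satisfy (M3) for every threshold at most $1/4$. A policy that alternates between the arms detects the change within $O(\log T)$ rounds, so (M2) holds for every permitted $\eta$. Assumption~\ref{ass:sep} holds too, with the gaps of Definition~\ref{def:D}. For the admissible threshold $1/4$, the right side of \eqref{eq:claim} is $O(\log T)$, as is the bound stated for ImpCPD in Theorem~2 of \citet{mm}. Both statements are therefore false.

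A smaller threshold does not rescue \eqref{eq:claim}. For $\eta=6/(2\log T+1)$, (M2) forces $x_1=O(T/\log T)$. For any admissible threshold at most $1/4$, the right side is then $O(\log T/\Delta(t_1,\delta)^2)=O(x_1)=o(T)$.
\end{discussion}

\begin{theorem}[Lower bound for undetectable gaps]\label{thm:lower}
Fix $A>0$. Suppose that a policy has $\E[R_T]\le A\log T$ on the stationary Bernoulli instance with means $(1/2,0)$. Then for large $T$ there is $t_1\in[T/3,2T/3]$ such that, if the means change to $(1/2+\sqrt{e/T},\,1)$ at $t_1$, the policy has $\E[R_T]=\Omega(T/\log T)$.
\end{theorem}
\begin{proof}[Proof (Outline)]
Following \citet{gm}, place the change at the start of a long block in which the second arm is unlikely to be pulled. See Appendix~\ref{app:lower}.
\end{proof}

\begin{discussion}
The second instance satisfies (M1)--(M3) with the admissible threshold $1/4$. Its only positive gap below the threshold is $\sqrt{e/T}$. So \eqref{eq:claim} promises $O(\log T)$ on the first instance and $O(\sqrt T)$ on the second, and no policy achieves both. A corrected theorem must therefore restrict small changes of the optimal arm, as Corollary~\ref{cor:main} does, or charge much more for them.
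\end{discussion}

\section{Related Works}\label{sec:related}

The setting, the algorithm with $c=1$, and the form of the bound come from \citet{mm}. We use none of their lemmas. Their result is quoted by \citet{besson}, \citet{komiyama} and \citet{piece}, and we know of no earlier correction.

The closest other work is \citet{komiyama}, who also avoid forced exploration under global changes. Their ADR-bandit combines a base policy with monitoring rounds and the adaptive-window test of \citet{adwin}. It has logarithmic regret in stationary environments and $\tilde O(\sqrt{GT})$ regret under abrupt global changes, and it also handles gradual changes. Their analysis uses the fact that a silent scan test limits the drift of a pooled mean, which is also the first step of Lemma~\ref{lem:index}. We have not seen the index comparison \eqref{eq:key} elsewhere.

Restarted UCB policies with forced exploration are analysed by \citet{liu}, \citet{cao} and \citet{besson}. Our separation assumption and our induction over changepoints follow the pattern of the last two papers. \citet{besson} also discuss an adaptation of their algorithm that may have logarithmic regret under global changes. \citet{seznec} obtain logarithmic regret without forced exploration when the means can only decrease.

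Lemma~\ref{lem:laplace} is the method of mixtures of \citet{rs}, in the form used for bandits by \citet{aps}. The count of suboptimal pulls is that of \citet{acf}. Theorem~\ref{thm:lower} adapts the lower bound of \citet{gm} by adding a small shift of the optimal arm.

\section{Conclusions and Future Works}\label{sec:concl}

Logarithmic regret without forced exploration is attainable under separated global changes, as Mukherjee and Maillard proposed. Their algorithm achieves it once the exploration bonus is wider than the radius that the test puts on the older observations, and the proof is then short. We leave open an anytime version of Theorem~\ref{thm:main}, and whether a repaired ImpCPD attains the sharper logarithms stated for it.

\appendix

\section{Proof of Concentration (Lemma~\ref{lem:laplace})}\label{app:laplace}

Fix an arm $i$. Let $Z_t=\sum_{\sigma\le u<t}\mathbf 1\{I_u=i\}(X_{i,u}-\E X_{i,u})$ and $n_t=N_i[\sigma,t)$, both zero for $t\le\sigma$. The event $\{\sigma\le u,\ I_u=i\}$ is decided before $X_{i,u}$ is seen. By Hoeffding's lemma, $\exp(\lambda Z_t-\lambda^2n_t/8)$ is therefore a supermartingale for each real $\lambda$. So is its mixture
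\[
M_t=\int_{\mathbb R}e^{\lambda Z_t-\lambda^2n_t/8}\,\frac{e^{-\lambda^2/8}}{\sqrt{8\pi}}\,d\lambda
=\frac1{\sqrt{n_t+1}}\exp\left(\frac{2Z_t^2}{n_t+1}\right),\qquad M_1=1.
\]
If the claimed bound fails for arm $i$ at time $t$, then $n_t\ge1$ and $|Z_t|>a\,n_tS(n_t)$. Hence $2Z_t^2/(n_t+1)>a^2\log(\sqrt{n_t+1}/\delta)$, and $M_t>\delta^{-a^2}$. Ville's inequality for nonnegative supermartingales, $\Pb(\sup_tM_t\ge y)\le\E[M_1]/y$, bounds the probability of this by $\delta^{a^2}$. Sum over the arms. \qed

\section{Proof of the Comparison of Indices (Lemma~\ref{lem:index})}\label{app:index}

Since $U(s)=U_j(s)$ is finite, every arm has been pulled in the epoch before round $s$. Fix an arm $k$, and let $m=N_k[s,t)$ and $n=N_k(t)$. If $m\ge1$, then \eqref{eq:silent} and $mS(m)\le nS(n)$ give
\[
|\hat\mu_k(t)-\hat\mu_k(s)|=\frac mn\,|\hat\mu_k[s,t)-\hat\mu_k(s)|\le S_k(s)+c\,S_k(t).
\]
If $m=0$, the left side is zero and the bound still holds. Adding the change $c\,S_k(t)-c\,S_k(s)$ of the bonus, we get
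\[
-(c+1)S_k(s)\le U_k(t)-U_k(s)\le2c\,S_k(t)-(c-1)S_k(s).
\]
Arm $j$ has the largest index at $s$ and arm $i$ has the largest index at $t$, so
\[
U_j(t)-U_j(s)\le U(t)-U(s)\le U_i(t)-U_i(s).
\]
Use the lower bound with $k=j$ and the upper bound with $k=i$. \qed

\section{Proof of the Regret Bound for $c=9/5$ (Theorem~\ref{thm:main})}\label{app:main}

Here $L=\frac34\log T$ in \eqref{eq:count}. Let $\tau_0=1,\tau_1,\tau_2,\dots$ be the first rounds of the successive epochs, with $\tau_g=T+1$ if there is no such epoch.

\step{1}{Good event} Apply Lemma~\ref{lem:laplace} with $a=1$ to $\sigma=\tau_0,\dots,\tau_G,t_1,\dots,t_G$, and with $a=c$ to $\sigma=1,\dots,T$. All the conclusions hold outside an event of probability at most
\[
K(2G+1)\delta+KT\delta^{c^2}\le2K(G+1)/T.
\]
That event adds at most $2K(G+1)$ to $\E[R_T]$. From now on we work on its complement.

\step{2}{From a restart to the next changepoint} Suppose that $\tau_g\in\rho_g$, and let $\tau_g\le t<t_{g+1}$. In the test after round $t$, the older average is within $S_i[\tau_g,s)$ of $\mu_{i,g}$ and the newer one is within $c\,S_i[s,t+1)$. So the test does not fire. For $i=I_t$, comparison with the index of an optimal arm gives
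\begin{equation}\label{eq:ucb}
\mu_g^*\le U(t)\le\mu_{i,g}+(c+1)S_i(t).
\end{equation}
Apply \eqref{eq:count} at the last such pull of a suboptimal arm $i$. Since $(c+1)^2L\le6\log T$,
\begin{equation}\label{eq:pulls1}
N_i[\tau_g,t_{g+1})\le2+6\log T/(\opt_{i,g})^2.
\end{equation}

\step{3}{From a changepoint to the next restart} Let $1\le g\le G$, and suppose that
\begin{equation}\label{eq:early}
t_{g-1}\le\tau_{g-1}\le t_g-K(2+2700\log T/D_g^2).
\end{equation}
By Step 2, round $t_g$ lies in the epoch that starts at $\tau_{g-1}$. Some arm $j$ is pulled at least $2+2700\log T/D_g^2$ times in $[\tau_{g-1},t_g)$. Let $s$ be the round of its last pull there. Then \eqref{eq:count} gives $S_j(s)<D_g/60$.

Take any round $t\in\rho_g$ with $t<\tau_g$. Let $i=I_t$ and $m=N_i[t_g,t)$. We claim that
\begin{equation}\label{eq:m}
m<1+135\log T/D_{i,g}^2.
\end{equation}
We may assume $m\ge1$. By \eqref{eq:key} and $S_i(t)\le S(m)$,
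\begin{equation}\label{eq:old}
S_i(t_g)\le S_i(s)\le3.5\,S_j(s)+4.5\,S(m).
\end{equation}
By the good event and \eqref{eq:silent} with the split at $t_g$,
\begin{align*}
\chg_{i,g}&\le|\mu_{i,g-1}-\hat\mu_i(t_g)|+|\hat\mu_i(t_g)-\hat\mu_i[t_g,t)|+|\hat\mu_i[t_g,t)-\mu_{i,g}|\\
&\le2S_i(t_g)+2.8\,S(m).
\end{align*}
We also have $\opt_{i,g-1}/3\le2S_i(t_g)$. To see this, let $N=N_i(t_g)$. If $N\le1$, then $S(N)>1$. If $N\ge2$, then \eqref{eq:ucb} at the last pull of $i$ before $t_g$ gives $\opt_{i,g-1}\le2.8\,S(N-1)\le5.6\,S(N)$. Combining these two bounds with \eqref{eq:old},
\[
D_{i,g}\le2S_i(t_g)+2.8\,S(m)\le\tfrac7{60}D_{i,g}+11.8\,S(m).
\]
So $S(m)\ge D_{i,g}/13.4$, and \eqref{eq:count} gives \eqref{eq:m} because $\frac34(13.4)^2<135$. Consequently, for every arm $i$,
\begin{equation}\label{eq:pulls2}
N_i[t_g,\min\{\tau_g,t_{g+1}\})\le2+135\log T/D_{i,g}^2.
\end{equation}

\step{4}{Induction and final bound} Let $b_g=K(2+135\log T/D_g^2)$. Since $3000-135-2700=165$ and $165\log T\ge4$, Assumption~\ref{ass:sep} gives
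\begin{equation}\label{eq:room}
t_{g-1}+b_{g-1}\le t_g-K(2+2700\log T/D_g^2)\qquad(1\le g\le G).
\end{equation}
Suppose that $t_{g-1}\le\tau_{g-1}\le t_{g-1}+b_{g-1}$, as is true for $g=1$. Then \eqref{eq:early} holds, so $\tau_g>t_g$. Summing \eqref{eq:pulls2} over the arms gives $\min\{\tau_g,t_{g+1}\}\le t_g+b_g$. If $g<G$, then $t_g+b_g<t_{g+1}$ by \eqref{eq:room}. Hence $\tau_g\le t_g+b_g$, and the induction continues.

Thus each piece splits into $[t_g,\tau_g)$ and $[\tau_g,t_{g+1})$. The first part is empty for $g=0$, and the second may be empty for $g=G$. The bounds \eqref{eq:pulls2} and \eqref{eq:pulls1} apply to the nonempty parts. Multiply them by $\opt_{i,g}\le1$ and sum over $i$ and $g$. This gives the two sums in \eqref{eq:main}, plus at most $4K(G+1)$. Adding the contribution from Step 1 completes the proof. \qed

\section{Proof of the Regret Bound for $c=1$ (Theorem~\ref{thm:orig})}\label{app:orig}

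Now $L=\frac54\log T$. We still have $\delta\le1/T$, $\delta^{c^2}\le T^{-2}$ and $(c+1)^2L\le6\log T$. So Steps 1, 2 and 4 of Appendix~\ref{app:main} are unchanged, and only \eqref{eq:m} needs a new proof.

Choose $s,j,t,i$ and $m\ge1$ as in Step 3. This time \eqref{eq:count} gives $S_j(s)<D_g/40$. By \eqref{eq:ucb} and Lemma~\ref{lem:index},
\[
0\le U(s)-\mu^*_{g-1}\le2S_j(s),\qquad-2S_j(s)\le U(t)-U(s)\le2S(m).
\]
Hence $|U(t)-\mu^*_{g-1}|\le2S_j(s)+2S(m)$. With $N=N_i(t_g)\ge1$, \eqref{eq:silent} gives
\[
|\hat\mu_i(t)-\hat\mu_i[t_g,t)|\le\frac N{N+m}\big(S(N)+S(m)\big)\le S(N+m)+S(m)\le2S(m).
\]
The bonus $S_i(t)$ and the error $|\hat\mu_i[t_g,t)-\mu_{i,g}|$ are each at most $S(m)$, so $|U(t)-\mu_{i,g}|\le4S(m)$. It follows that $D_{i,g}\le D_{i,g}/20+6S(m)$. Thus $S(m)\ge D_{i,g}/7$, and \eqref{eq:count} gives \eqref{eq:m}. \qed

\section{Proof of Linear Regret (Theorem~\ref{thm:counter})}\label{app:counter}

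\subsection*{UCBL-CPD}
In this proof $S^t(k)$ denotes the radius computed with the value $\delta_t\in\{1/T,1/t\}$ used in round $t$. It is nondecreasing in $t$. For fixed $p\ge0$, the map $k\mapsto S^{k+p+1}(k)$ is strictly decreasing. This follows as in Section~\ref{sec:alg}, because $\log(\sqrt{k+1}/\delta_{k+p+1})$ is concave in $k$ and nonnegative at $0$.

\step{1}{The instance} Let $n=\lceil T/\log T\rceil$, $N=\lceil2\log T\rceil$, $t_1=n+N+1$ and $v=S^{t_1}(N)$. Choose $u$ with
\[
u+S^{t_1}(n)<v<u+S^{t_1-1}(n-1).
\]
Both $u$ and $v$ tend to $1/2$. Arms $1$ and $2$ pay $(u,0)$ before $t_1$, and $(1,v)$ from $t_1$ on. All four gaps tend to $1/2$.

\step{2}{Before the change} The rewards are constant, so the test does not fire. Suppose that arm 1 received its $(n+1)$-th pull in a round $t=n+k+1<t_1$. Arm 2 would then have $k<N$ pulls, and
\[
U_1(t)\le u+S^{t_1}(n)<v<S^{n+k+1}(k)=U_2(t),
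\]
a contradiction. Suppose that arm 2 received its $(N+1)$-th pull in a round $t=k+N+1<t_1$. Arm 1 would then have $k<n$ pulls, and
\[
U_2(t)\le v<u+S^{t_1-1}(n-1)\le u+S^{k+N+1}(k)=U_1(t),
\]
again a contradiction. So at the start of round $t_1$ the counts are exactly $n$ and $N$, and $U_1(t_1)<v=U_2(t_1)$. Arm 2 is pulled.

\step{3}{The test stays silent} Suppose that only arm 2 has been pulled in rounds $t_1,\dots,t$, with no restart so far. The observations of arm 1 are all equal. Those of arm 2 are $N$ zeros followed by copies of $v$. Split them after the $k$-th observation. If $k\le N$, the two averages differ by at most $v=S^{t_1}(N)\le S^t(k)$. If $k>N$, they differ by $Nv/k=NS^{t_1}(N)/k\le S^t(k)$. So the test does not fire after round $t$.

\step{4}{Arm 2 stays ahead} Consider a round $t>t_1$ at which arm 1 still has $n$ pulls and arm 2 has $q$ pulls, where $N<q<T$. Then
\[
U_2(t)-v=S^t(q)-\frac{Nv}q\ge\frac{qS^{t_1}(q)-NS^{t_1}(N)}q
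\ge\sqrt{\frac{\log t_1}2}\cdot\frac{q-N}{2q\sqrt{q+1}}.
\]
The last fraction is at least $1/(4\sqrt T)$ if $q\ge2N$, and at least $1/(4N\sqrt{2N})$ otherwise. Hence $U_2(t)-v\ge\sqrt{\log t_1/(32T)}$ for large $T$.

On the other hand, $U_1(t)-v<S^T(n)-S^{t_1}(n)$. This difference is zero when $\delta_t=1/T$. When $\delta_t=1/t$, it is at most
\[
\frac{S^T(n)^2-S^{t_1}(n)^2}{2S^{t_1}(n)}
=O\left(\frac{\log(T/t_1)}{\sqrt{n\log t_1}}\right)=O\left(\frac{\log\log T}{\sqrt T}\right).
\]
So $U_2(t)>U_1(t)$ for large $T$, uniformly in $t$. By induction using Steps 3 and 4, arm 2 is pulled in every round from $t_1$ on. Therefore $R_T\ge(1-v)(T-t_1+1)=(1/2-o(1))T$.

\subsection*{ImpCPD}
In phase $m$, ImpCPD maximizes $\hat\mu_i+\sqrt{3\log(\psi\epsilon_m^2)/(4N_i)}$, where $\epsilon_m=(1+\gamma)^{-m}$ and $\psi=T^2/(K^2\log K)$. It runs its test and advances $m$ only at the ends of the phases $m\le\lfloor\frac12\log_{1+\gamma}(T/e)\rfloor$. For $K=2$, each of these phases lasts $O(\log T/\epsilon_m)=O(\sqrt T\log T)$ rounds.

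Let the arms pay $(1/2,0)$, so that no test fires. After $O(\sqrt T\log^2T)$ rounds there are no more tests, and the index is $\hat\mu_i+\sqrt{b/N_i}$ for a fixed $b=O(\log T)$. Arm 2 is pulled only while its bonus is at least $1/2$, hence $O(\log T)$ times. So there is a round $t_1\in[T/\log T,2T/\log T]$ in which arm 1 is pulled, after $n=t_1-O(\log T)$ earlier pulls.

Change the payments to $(3/4,1)$ at $t_1$. After $k\ge1$ further pulls, the index of arm 1 has grown by
\[
\frac k{4(n+k)}+\sqrt{\frac b{n+k}}-\sqrt{\frac bn}\ \ge\ \frac k{n+k}\left(\frac14-\sqrt{\frac bn}\right)>0.
\]
The index of arm 2 does not move, so arm 2 is never pulled again. Therefore $R_T\ge(T-t_1)/4$. \qed

\section{Proof of the Lower Bound (Theorem~\ref{thm:lower})}\label{app:lower}

On the stationary instance, arm 2 is pulled at most $2A\log T$ times in expectation. Take $B=\lceil4A\log T\rceil$ disjoint blocks of $\ell=\lfloor T/(4B)\rfloor$ consecutive rounds inside $[T/3,2T/3]$. In one of them, the expected number of pulls of arm 2 is at most $1/2$. So the event $F$ that arm 2 is not pulled in this block has probability at least $1/2$. Let $t_1$ be the first round of the block, and let $\varepsilon=\sqrt{e/T}$.

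The event $F$ is determined by the internal randomness of the policy, the rewards before $t_1$, and the $\ell$ rewards of arm 1 in the block. The Kullback--Leibler divergence between the laws of these variables in the two instances is
\[
\ell\,\mathrm{kl}(1/2+\varepsilon,1/2)\le4\ell\varepsilon^2=O(1/\log T).
\]
By Pinsker's inequality, $F$ has probability at least $1/2-o(1)$ in the changed instance. On $F$ the regret is at least $(1/2-\varepsilon)\ell$. Hence $\E[R_T]\ge(1/4-o(1))\,\ell=\Omega(T/\log T)$. \qed

\end{document}
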